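# Exact Duality in the Minimax Principle for Weakly Lower Semicontinuous Functionals with a Coercive Part

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the dual (sup–inf) value of the linking principle on separable, reflexive, infinite dimensional spaces, for sums of two sequentially weakly lower semicontinuous functionals, one of which is coercive. In the saddle point geometry it is the level at which the boundary sphere ceases to be a retract of the sublevel sets. If the functional is also locally Lipschitz plus convex, the mountain pass geometry has no duality gap. A gap can occur for every linking dimension $k\geqslant2$. For $k\geqslant3$ it occurs for a semilinear Dirichlet problem in a ball of dimension at least $k+1$. We also prove that the two sequences of symmetric critical values of Ambrosetti and Rabinowitz coincide for Palais–Smale functionals $\frac1p\|u\|^p+\psi(u)$, with $\psi'$ compact, when the space is uniformly convex.

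**Mathematics Subject Classifications.** 58E05, 49J35, 49J40, 35J20, 57N20.

**Key words.** duality gap, genus, Hilbert manifolds, linking, minimax principle.

## 1. Introduction

A linking pair of sets produces two levels, one by minimizing maxima and one by maximizing minima. Our purpose is to identify the second level and to decide whether it must agree with the first.

Throughout, $X$ is a separable, reflexive, infinite dimensional real Banach space, and $B_r$ is its open ball of center $0$ and radius $r$. For $f\colon X\to\mathbb R\cup\{+\infty\}$ we write $f_t=\{f\leqslant t\}$. Let $Q\subset X$ be a compact manifold with boundary $\partial Q\neq\emptyset$, and let $S\subset X$ be closed. Denote by $\Gamma$ the set of continuous maps $Q\to X$, and by $\Gamma^*$ the set of homeomorphisms of $X$, that fix $\partial Q$ pointwise. We suppose that $Q$ and $S$ link:

$$\partial Q\cap S=\emptyset,\qquad \gamma(Q)\cap S\neq\emptyset,\quad\forall\gamma\in\Gamma. \tag{1}$$

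Then the numbers

$$a=\inf_S f,\qquad b=\sup_{\gamma^*\in\Gamma^*}\ \inf_{\gamma^*(S)}f,\qquad c=\inf_{\gamma\in\Gamma}\ \sup_{\gamma(Q)}f \tag{2}$$

satisfy $a\leqslant b\leqslant c$.

Dual values of the type $b$ go back to Ambrosetti and Rabinowitz [1], who introduced them in the mountain pass geometry and for even functionals. Barletta and Marano [4] treated locally Lipschitz functionals. Motreanu and Motreanu [12] considered the class

$(\mathrm H_f)$ $f=\Phi+\alpha$, with $\Phi\colon X\to\mathbb R$ locally Lipschitz and $\alpha$ convex, proper and lower semicontinuous.

They showed that the hypothesis $a=c$ in the limit case theorem of Marano and Motreanu [11] can be replaced by $a=b$. These works rest on the inequality $b\leqslant c$. To our knowledge, it has not been determined which inf–sup problem $b$ is exactly dual to. The difficulty is that a lower bound for $b$ requires a homeomorphism of the whole space, and gradient flows cannot carry $S$ across critical levels.

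We answer this question under the structure hypothesis

$(\mathrm W_f)$ $f=\varphi+\psi$, where $\varphi,\psi\colon X\to\mathbb R\cup\{+\infty\}$ are sequentially weakly lower semicontinuous and $\varphi(u)\to+\infty$ as $\|u\|\to\infty$.

The functional $f$ itself may be unbounded below. The hypothesis holds for the usual energies of subcritical elliptic equations and variational–hemivariational inequalities on bounded domains.

DEFINITION 1. A closed set $K\subset X$ is a *membrane* if $\overline{g(K)}\cap S\neq\emptyset$ for every $g\in C(X,X)$ that fixes $\partial Q$ pointwise. The family of membranes is denoted by $\mathcal M$.

Our main result (Theorem 2) states that $(\mathrm W_f)$ implies

$$b=\inf_{K\in\mathcal M}\ \sup_K f. \tag{3}$$

Neither smoothness nor a Palais–Smale condition is required.

Section 2 contains the main tool, a theorem that replaces continuous maps by homeomorphisms. Section 3 proves (3), and deduces $b=c$ in the mountain pass geometry when $(\mathrm H_f)$ also holds. Section 4 shows that the two symmetric sequences of [1] are equal, for a class of smooth functionals that includes the classical superlinear Dirichlet problems. Section 5 gives examples with $a=b<c$, among them a semilinear equation.

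## 2. An Engulfing Theorem

An $\ell^2$-manifold is a separable metrizable space locally homeomorphic to $\ell^2$. Separable infinite dimensional Banach spaces and their closed half-spaces are homeomorphic to $\ell^2$ (Kadec, Klee; see [5]). We use three classical results, for which [14] is a general reference.

**(T1)** Let $p\colon M\to M'$ be a continuous map of $\ell^2$-manifolds such that $p^{-1}(W)\to W$ is a weak homotopy equivalence for every open $W\subset M'$. Then for every open cover of $M'$ there is a homeomorphism $k\colon M\to M'$ such that, for each $z$, the points $k(z)$ and $p(z)$ lie in a common member of the cover. (Such a map is a fine homotopy equivalence, see Toruńczyk [15], and hence a near-homeomorphism by Ferry [6].)

**(T2)** Let $p\colon M\to M'$ be a homotopy equivalence of $\ell^2$-manifolds. A homeomorphism between closed collared sets $A\subset M$ and $A'\subset M'$ that is homotopic in $M'$ to $p|_A$ extends to a homeomorphism $M\to M'$ (Henderson [8], Anderson and McCharen [2]).

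**(T3)** Let $A$ be a compact subset of an open set $U\subset X$. An embedding $A\to U$ that is homotopic in $U$ to the inclusion extends to a homeomorphism of $X$ equal to the identity outside $U$ (see [2], [14]).

DEFINITION 2. A set $F\subset X$ is *admissible* if it is sequentially weakly closed and for each $r>0$ there is $R\geqslant r$ such that

$$u_n\in F,\quad u_n\rightharpoonup u,\quad\|u\|\leqslant r\quad\Longrightarrow\quad\limsup_{n\to\infty}\|u_n\|\leqslant R. \tag{4}$$

Compact sets, closed balls and finite unions of admissible sets are admissible. Under $(\mathrm W_f)$ every $f_t$ is admissible. Indeed, $\psi\geqslant-C$ on $\overline B_r$ for some $C$, so a sequence in $f_t$ as in (4) satisfies $\limsup\varphi(u_n)\leqslant t+C$, and $\varphi$ is coercive.

LEMMA 1. *If $F$ is admissible and $O\supset F$ is open, there is an admissible set $G\subset O$ with $F\subset\operatorname{int}G$.*

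*Proof.* Cover $F$ by countably many balls $x_j+\overline B_{r_j}$ with $x_j+\overline B_{2r_j}\subset O$. Put $\delta_j=\min\{r_j,1/j\}$ and

$$G=\bigcup_j\Big(\big(F\cap(x_j+\overline B_{r_j})\big)+\overline B_{\delta_j}\Big).$$

Then $F\subset\operatorname{int}G$ and $G\subset O$. Each set in the union is sequentially weakly compact. A sequence in $G$ either has a subsequence in one of these sets, or its distance to $F$ tends to zero. Hence $G$ is sequentially weakly closed. Since $G\subset F+\overline B_1$, property (4) for $G$ follows from (4) for $F$ with $r+1$ in place of $r$. □

THEOREM 1. *Let $g\in C(X,X)$, let $F_1,\dots,F_l$ be admissible sets, and let $U_1,\dots,U_l$ be open sets with $\overline{g(F_i)}\subset U_i$. Then there is a homeomorphism $h$ of $X$ such that $h(F_i)\subset U_i$ for all $i$. If $g$ is odd and all the sets are symmetric, $h$ can be chosen odd.*

*Proof. Step 1: a space of paths.* Choose open sets $W_i$ with $\overline{g(F_i)}\subset W_i\subset\overline{W_i}\subset U_i$, and put $O_i=g^{-1}(W_i)$. Lemma 1 gives admissible sets $G_i\subset O_i$ with $F_i\subset\operatorname{int}G_i$. Let $P$ be the set of pairs $(x,\omega)\in X\times C([0,1],X)$ such that $\omega(0)=g(x)$ and, for every $i$,

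$$x\in G_i\quad\Longrightarrow\quad\omega([0,1])\subset W_i. \tag{5}$$

Write $\omega(s)=(1-s)g(x)+sy+\xi(s)$, where $\xi(0)=\xi(1)=0$. In the coordinates $(x,y,\xi)$, the set $P$ is open in a separable Banach space, so it is an $\ell^2$-manifold. Define

$$p_0(x,\omega)=x,\qquad p_1(x,\omega)=\omega(1).$$

Shrinking each path to its initial point preserves $P$ and $p_0$, and deforms $P$ onto the copy of $X$ formed by the constant paths. Thus $p_0$ satisfies the hypothesis of (T1).

The same will hold for $p_1$ once we prove the following lifting property.

**(L)** *Let $D$ be a closed disc of dimension $\geqslant0$. Let $y\colon D\to X$ and $z\colon\partial D\to P$ be continuous, with $p_1z=y|_{\partial D}$. Then $z$ is homotopic, through lifts of $y|_{\partial D}$, to the restriction of a lift $D\to P$ of $y$.*

Indeed, if $y(D)\subset W$, all these lifts take values in $p_1^{-1}(W)$. So (L) gives the usual criterion for $p_1^{-1}(W)\to W$ to be a weak equivalence.

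*Step 2: preparation for* (L). Extend $p_0z$ to a continuous map $x_0\colon D\to X$. We shall push $x_0$ off the set $G=\bigcup_iG_i$, outside which (5) imposes nothing.

Take $r>\max_D\|x_0\|$, and let $R$ be given by (4) for $G$. Put $|u|_w=\sum_n2^{-n}|\ell_n(u)|$, with $\{\ell_n\}$ dense in the unit ball of $X^*$. This norm induces the weak topology on bounded sets. By (4) and weak compactness, there is $\delta>0$ such that

$$\|u\|\leqslant r,\quad R+1\leqslant\|v\|\leqslant R+2,\quad|v-u|_w\leqslant\delta\quad\Longrightarrow\quad v\notin G. \tag{6}$$

On $\overline B_{R+2}$ define, with $d(u,\emptyset)=+\infty$,

$$\lambda(u)=\min\Big\{R+2-\|u\|,\ \tfrac13\min_i\big(d(u,G_i)+d(u,X\setminus O_i)\big)\Big\}.$$

This function is continuous and vanishes exactly on $\partial B_{R+2}$. Moreover,

$$d(u,G_i)\leqslant\lambda(u),\quad\|v-u\|\leqslant\lambda(u)\quad\Longrightarrow\quad v\in O_i. \tag{7}$$

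Fix a normalized basic sequence $\{e_n\}$ in $X$. By reflexivity it is weakly null and boundedly complete, that is, every series $\sum t_ne_n$ with bounded partial sums converges (see [10, Sections 1.a, 1.b]).

For $(u,\omega)\in P$ with $u\in\overline B_{R+2}$ and for $s\in[0,1]$, put $\sigma_{n,s}(u,\omega)=(u+s\lambda(u)e_n,\omega^s)$, where

$$\omega^s(\tau)=\begin{cases}g\big(u+(s-2\tau)\lambda(u)e_n\big),&0\leqslant\tau\leqslant s/2,\\[2pt] \omega\big((2\tau-s)/(2-s)\big),&s/2\leqslant\tau\leqslant1.\end{cases}$$

This homotopy starts at the identity and does not move $\omega(1)$. We claim that, for large $n$, it keeps a given compact set $L$ of such pairs inside $P$.

Otherwise, along a subsequence, (5) fails for a fixed $i$ at points $\sigma_{n,s_n}(u_n,\omega_n)$, where $(u_n,\omega_n)\to(u,\omega)$ in $L$. The points $u_n+s_n\lambda(u_n)e_n\in G_i$ converge weakly to $u$, so $u\in G_i$. Hence $\omega$ lies in $W_i$, and so does $\omega_n$ for large $n$. By (7), the added piece of path also lies in $W_i$. This contradiction proves the claim.

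*Step 3: proof of* (L). Put $z_0=z$ and define inductively

$$x_{j+1}=x_j+\lambda(x_j)e_{n_j}\ \text{ on }D,\qquad z_{j+1}=\sigma_{n_j,1}\circ z_j\ \text{ on }\partial D.$$

All the $x_j$ take values in $\overline B_{R+2}$, and $p_0z_j=x_j$ on $\partial D$. We choose the strictly increasing indices $n_j$ so large that the claim applies to $z_j(\partial D)$ and that, on $D$,

$$|x_{j+1}-x_j|_w\leqslant2^{-j-1}\delta,\qquad\|x_{j+1}\|\geqslant\|x_j\|-2^{-j-2}. \tag{8}$$

The second inequality can be achieved because $D$ is compact and the norm is weakly lower semicontinuous.

At each point of $D$ the sequence $x_j$ converges in norm, by bounded completeness. Hence $\lambda(x_j)\to0$, and the limit has norm $R+2$. The open sets $\{\|x_j\|>R+3/2\}$ therefore cover $D$. By compactness and (8), there is $m$ such that $\|x_m\|>R+1$ and $|x_m-x_0|_w\leqslant\delta$ on all of $D$. Then (6) gives $x_m(D)\cap G=\emptyset$.

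Extend the $\xi$-coordinate of $z_m$ continuously over $D$. The map $(x_m,y,\xi)$ takes values in $P$, lifts $y$ and extends $z_m$. This proves (L).

*Step 4: the homeomorphism.* By (T1) there are homeomorphisms $k_0,k_1\colon P\to X$ such that, for all $i$, $k_0$ is close to $p_0$ with respect to the cover $\{\operatorname{int}G_i,X\setminus F_i\}$, and $k_1$ is close to $p_1$ with respect to $\{U_i,X\setminus\overline{W_i}\}$. Using (5), we get

$$k_0(z)\in F_i\ \Longrightarrow\ p_0(z)\in G_i\ \Longrightarrow\ p_1(z)\in W_i\ \Longrightarrow\ k_1(z)\in U_i.$$

So $h=k_1k_0^{-1}$ has the required property.

*Step 5: the odd case, away from the origin.* After shrinking those $U_i$ that do not contain $0$, we find $\varepsilon>0$ such that each $U_i$ either contains $\overline B_\varepsilon$ or is disjoint from it. Choose $0<\nu<\varepsilon$ with $g(\overline B_\nu)\subset B_{\varepsilon/2}$, and add $(\overline B_\nu,B_\varepsilon)$ to the list of pairs $(F_i,U_i)$. Take $W_i$ and $G_i$ symmetric. Then $P$ is symmetric and $p_0,p_1$ are odd.

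Let $P'=\{(x,y,\xi)\in P\colon x\neq0,\ y\neq0\}$. By general position, removing a closed subspace of infinite codimension from an open subset of a Banach space does not change its weak homotopy type. Hence $p_0,p_1\colon P'\to X\setminus\{0\}$ satisfy the hypothesis of (T1). So do the induced maps of the quotients by $\pm1$, because an equivariant weak equivalence of double covers induces a weak equivalence of their bases.

We perform Step 4 in the quotients. If the covers are fine enough, the homeomorphisms obtained lift to odd homeomorphisms: for each $z$ one selects the preimage nearer to $p_0(z)$, respectively $p_1(z)$. We obtain an odd homeomorphism $H$ of $X\setminus\{0\}$ with $H(F_i\setminus\{0\})\subset U_i$.

*Step 6: the origin.* The set $N=H^{-1}(\overline B_\varepsilon\setminus\{0\})$ contains $\overline B_\nu\setminus\{0\}$ in its interior. Put

$$C=N\setminus B_\nu,\qquad C'=\overline B_\varepsilon\setminus B_\nu.$$

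These are manifolds with collared boundaries $\partial C=H^{-1}(\partial B_\varepsilon)\cup\partial B_\nu$ and $\partial C'=\partial B_\varepsilon\cup\partial B_\nu$. Both are contractible, since the spheres of $X$ are contractible and $C$ is a deformation retract of $N$. Their quotients by $\pm1$ are thus $\ell^2$-manifolds that classify double covers. In particular, there is an odd map $C\to C'$, it induces a homotopy equivalence of the quotients, and any two odd maps $\partial C\to C'$ are homotopic through odd maps.

Apply (T2) in the quotients to the boundary homeomorphism given by $H$ on $H^{-1}(\partial B_\varepsilon)$ and by the identity on $\partial B_\nu$. Lifting, we get an odd homeomorphism $C\to C'$ equal to $H$ on $H^{-1}(\partial B_\varepsilon)$ and to one of $\pm id$ on $\partial B_\nu$. Extend it by the same map $\pm id$ on $B_\nu$, and by $H$ outside $N\cup\{0\}$. This gives an odd homeomorphism $h$ of $X$.

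Let $(F_i,U_i)$ be one of the original pairs and let $x\in F_i$. If $x\notin N\cup\{0\}$, then $h(x)=H(x)\in U_i$. Otherwise $U_i$ meets $\overline B_\varepsilon$, so $h(x)\in\overline B_\varepsilon\subset U_i$. □

*Remark 1.* The space $P$ is an open part of the standard mapping path space of $g$. Step 3 is related in spirit to the negligibility of weakly compact sets (see Azagra and Montesinos [3] and the references there). Here the sets may be unbounded, and they must be sent to prescribed places.

## 3. The Exact Dual Minimax Principle

THEOREM 2. *Assume* (1) *and* $(\mathrm W_f)$. *For $t\in\mathbb R$, there exists $\gamma^*\in\Gamma^*$ with $f>t$ on $\gamma^*(S)$ if and only if $f_t\notin\mathcal M$. Consequently,*

$$b=\inf\{t\colon f_t\in\mathcal M\}=\inf_{K\in\mathcal M}\ \sup_Kf.$$

*Proof.* If $K\in\mathcal M$ and $\gamma^*\in\Gamma^*$, the closed set $(\gamma^*)^{-1}(K)$ meets $S$, so $K$ meets $\gamma^*(S)$. This proves the necessity.

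Conversely, let $f_t\notin\mathcal M$. There is $g\in C(X,X)$ fixing $\partial Q$ with $\overline{g(f_t)}\subset X\setminus S$. Write $\partial Q$ as a finite union of compact sets $A_j$, each contained in an open ball $U_j\subset X\setminus S$. Theorem 1, applied to the pairs $(f_t,X\setminus S)$ and $(A_j,U_j)$, yields a homeomorphism $h$ with

$$h(f_t)\cap S=\emptyset,\qquad h(A_j)\subset U_j.$$

The linear homotopy from the inclusion of $\partial Q$ to $h|_{\partial Q}$ stays in $X\setminus S$. By (T3) there is a homeomorphism $k$ of $X$ with $k=h$ on $\partial Q$ and $k=id$ on $S$. Then $\gamma^*=h^{-1}k$ belongs to $\Gamma^*$, and $\gamma^*(S)=h^{-1}(S)$ is disjoint from $f_t$.

The first formula for $b$ follows. The second holds because a closed set containing a membrane is a membrane. □

COROLLARY 1. *Assume* (1), $(\mathrm W_f)$ *and $\sup_{\partial Q}f\leqslant a$. If $\partial Q$ is a retract of $X\setminus S$, then*

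$$b=\inf\{t\geqslant a\colon\ \partial Q\text{ is not a retract of }f_t\}. \tag{9}$$

*Proof.* Let $t\geqslant a$. A retraction $f_t\to\partial Q$ extends to a continuous map $X\to X$ by Dugundji's theorem, which shows that $f_t\notin\mathcal M$. Conversely, if $g$ fixes $\partial Q$ and $g(f_t)\subset X\setminus S$, then $g$ followed by the given retraction retracts $f_t$ onto $\partial Q$. Since $b\geqslant a$, Theorem 2 gives (9). □

Both classical geometries of Rabinowitz [13] are covered. Let $X=V\oplus Z$, with $V$ finite dimensional and $Z$ closed. For $Q=\overline B_\rho\cap V$ and $S=Z$, a retraction is $v+z\mapsto\rho v/\|v\|$. For $Q=(\overline B_\rho\cap V)\oplus[0,\rho e]$ and $S=\partial B_r\cap Z$, where $e\in Z$, $\|e\|=1$ and $0<r<\rho$, one composes $v+z\mapsto v+\|z\|e$ with the radial projection from $re$ onto $\partial Q$. In both cases the definition of $c$ reads

$$c=\inf\{t\geqslant a\colon\ \partial Q\text{ is contractible in }f_t\}.$$

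The duality gap thus consists of the levels at which $\partial Q$ is no longer a retract but is not yet contractible.

COROLLARY 2. *Assume* (1), $(\mathrm W_f)$, $(\mathrm H_f)$ *and $\sup_{\partial Q}f\leqslant a$. If $Q$ is an arc, then $b=c$.*

*Proof.* Suppose $b<t<t'<c$. The two points of $\partial Q$ lie in different path components of $A=\{f<t'\}$. These components are open in $A$. Indeed, let $u\in A$ and let $L$ be a Lipschitz constant of $\Phi$ near $u$. For $v\in A$ close to $u$ and $s\in[0,1]$ we have

$$f((1-s)u+sv)\leqslant(1-s)\big(f(u)+2L\|v-u\|\big)+sf(v)<t'.$$

Hence $f_t$ retracts onto $\partial Q$, so $f_t\notin\mathcal M$. Theorem 2 gives $b\geqslant t$, a contradiction. □

*Remark 2.* Minimax classes of compact sets defined by a non-extension property were used by Lazer and Solimini [9] to estimate Morse indices. They are the cohomotopic classes of Ghoussoub [7], and $\mathcal M$ is a version of them for closed sets. Theorem 2 shows that the homeomorphic images of the single set $S$ already detect the level of $\mathcal M$.

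*Remark 3.* The coercive summand cannot be omitted. In $\ell^2$ put $\varrho(u)=(u_1^2+u_2^2)^{1/2}$ and take

$$f=\max\{0,1-2|\varrho-1|\},\qquad Q=[0,2e_1],\qquad S=\partial B_1.$$

Then $f$ is weakly continuous, and both $c$ and the right side of (9) equal $1$. If $f>0$ on $\gamma^*(S)$, the simply connected set $\gamma^*(X\setminus\overline B_1)$ contains $\{\varrho=2\}$ and misses $\{\varrho=0\}$, which is impossible. Thus $b=0$. The same example in $\mathbb R^3$ shows that infinite dimension is needed.

## 4. Duality for Even Functionals

In this section we assume:

$(\mathrm e_1)$ the norm of $X$ is uniformly convex and $f(u)=\frac1p\|u\|^p+\psi(u)$, where $p>1$, $f$ and $\psi$ are even and of class $C^1$, and $\psi'$ maps bounded sets to relatively compact sets;

$(\mathrm e_2)$ $f(0)=0$, and for some $\rho>0$ one has $f>0$ on $\overline B_\rho\setminus\{0\}$ and $\inf_{\partial B_\rho}f>0$;

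$(\mathrm e_3)$ every sequence with $f(u_n)$ bounded and $f'(u_n)\to0$ has a convergent subsequence.

By $(\mathrm e_1)$, $\psi$ is sequentially weakly continuous, so $(\mathrm W_f)$ holds.

The genus $\operatorname{gen}A$ of a closed symmetric set $A\not\ni0$ is the least $n$ for which there is an odd continuous map $A\to\mathbb R^n\setminus\{0\}$. Let $\mathcal H$ be the set of odd homeomorphisms $h$ of $X$ with $h(B_1)\subset\{f\geqslant0\}$. Let $\Gamma_m$ be the family of compact symmetric sets $K$ with $\operatorname{gen}(K\cap h(\partial B_1))\geqslant m$ for all $h\in\mathcal H$. For a closed subspace $Z$ of codimension $m-1$, Ambrosetti and Rabinowitz [1] introduced

$$b_m=\sup_{h\in\mathcal H}\ \inf_{h(\partial B_1\cap Z)}f,\qquad c_m=\inf_{K\in\Gamma_m}\ \max_Kf,$$

and proved $0<b_m\leqslant c_m$. (We have chosen the letters to agree with (2), and $\inf\emptyset=+\infty$.)

LEMMA 2. *For every $t>0$ there are an odd map $\eta\in C(X,X)$ and a compact symmetric set $K\subset f_t$ such that $f\circ\eta\leqslant f$ and $\eta(f_t)\subset f_{-1}\cup K$.*

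*Proof.* By $(\mathrm e_3)$ there are $R_0,\sigma>0$ such that $\|f'(u)\|\geqslant\sigma$ whenever $\|u\|\geqslant R_0$ and $-2\leqslant f(u)\leqslant t+1$. The usual pseudo-gradient construction gives an odd locally Lipschitz field $v$ on $X$ with $\|v\|\leqslant1$ and $\langle f',v\rangle\leqslant0$, and with $\langle f',v\rangle\leqslant-\sigma/2$ where $\|u\|\geqslant R_0+1$ and $-1\leqslant f\leqslant t$.

Let $\eta_1$ be its flow at time $\tau=2(t+1)/\sigma$. Within this time, a trajectory starting in $f_t$ either meets $\overline B_{R_0+1}$ or reaches $f_{-1}$. So $\eta_1(f_t)\subset f_{-1}\cup\overline B_R$, with $R=R_0+1+\tau$.

Consider the seminorm $|v|_*=\sup\{|\langle\psi'(u),v\rangle|\colon\|u\|\leqslant R+1\}$. It tends to zero along weakly null sequences, and $|\psi(u)-\psi(v)|\leqslant|u-v|_*$ on $\overline B_{R+1}$. Let $Tu$ be the unique minimizer of the strictly convex function

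$$E_u(v)=\tfrac1p\|v\|^p+|v-u|_*.$$

The map $T$ is odd. For $v$ on the segment $[u,Tu]$, convexity gives $E_u(v)\leqslant\frac1p\|u\|^p$. Hence $\|v\|\leqslant\|u\|$, and $f(v)\leqslant f(u)$ if $\|u\|\leqslant R+1$.

If $u_n\rightharpoonup u$, then $E_{u_n}\to E_u$ uniformly, so $\{Tu_n\}$ is a minimizing sequence for $E_u$. It follows that $Tu_n\rightharpoonup Tu$ and $\|Tu_n\|\to\|Tu\|$, whence $Tu_n\to Tu$. Thus $T$ is continuous and $T(\overline B_R)$ is compact.

Take a continuous $\chi\colon[0,\infty)\to[0,1]$ equal to $1$ on $[0,R]$ and to $0$ on $[R+1,\infty)$. Put $\eta_2(u)=u+\chi(\|u\|)(Tu-u)$. Then $\eta=\eta_2\eta_1$ and $K=T(\overline B_R)\cap f_t$ have the stated properties. □

THEOREM 3. *Assume* $(\mathrm e_1)$–$(\mathrm e_3)$. *Then $b_m=c_m$ for every $m\geqslant1$ and every closed subspace $Z$ of codimension $m-1$.*

*Proof.* Write $X=Y\oplus Z$. If $K\in\Gamma_m$ and $h\in\mathcal H$, then $h^{-1}(K)\cap\partial B_1$ meets $Z$, since otherwise the projection onto $Y$ would bound its genus by $m-1$. Hence $b_m\leqslant c_m$. Also $b_m>0$, by taking $h(u)=\rho u$. It remains to fix $0<t<c_m$ and to prove $b_m\geqslant t$.

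First, the set $F=\overline{\{f<0\}}\subset f_0$ is admissible. Let $u_n\in F$ and $u_n\rightharpoonup u$, so that $f(u)\leqslant0$. If $f(u)<0$, then $u\in F$. If $f(u)=0$, then $f(u_n)\to f(u)$, so $\|u_n\|\to\|u\|$ and $u_n\to u$. Again $u\in F$.

Take $\eta$ and $K$ from Lemma 2. From $f\circ\eta\leqslant f$ and continuity we get $\eta(F)\subset F$. Since $K\subset f_t$, we have $K\notin\Gamma_m$. So there is $h\in\mathcal H$ such that $K'=h^{-1}(K)\cap\overline B_1$ satisfies $\operatorname{gen}(K'\cap\partial B_1)\leqslant m-1$. By Tietze's theorem there is a bounded odd continuous map $\xi\colon X\to Y$ without zeros on $K'\cap\partial B_1$. By compactness, for some $\delta\in\,]0,1[$ it has no zeros on $K'\setminus B_{1-\delta}$.

Let $L\colon X\to Z$ be an injective bounded linear operator, for instance $Lu=\sum2^{-n}\ell_n(u)z_n$ with $\{z_n\}$ a normalized basic sequence in $Z$. Take a continuous function $\theta$ equal to $0$ on $[0,1-\delta]$ and to $2+\sup\|\xi\|$ on $[1,\infty)$. Define the odd continuous map

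$$g_0(u)=\xi(u)+\theta(\|u\|)\frac{Lu}{\|Lu\|},\qquad g_0(0)=0.$$

We have $\|g_0\|\geqslant2$ outside $B_1$. If $u\in K'$ and $g_0(u)\in Z$, then $\xi(u)=0$, so $\|u\|<1-\delta$ and $g_0(u)=0$. Therefore the compact set $g_0(K')$ misses $\partial B_1\cap Z$.

The open set $h(B_1)$ misses $\{f<0\}$, and hence misses $F\supset f_{-1}$. Consequently $g=g_0h^{-1}\eta$ satisfies

$$g(F)\subset X\setminus B_2,\qquad g(f_t)\subset g_0(K')\cup(X\setminus B_2).$$

Theorem 1 provides an odd homeomorphism $H$ with

$$H(F)\subset X\setminus\overline B_1,\qquad H(f_t)\subset X\setminus(\partial B_1\cap Z).$$

Then $H^{-1}\in\mathcal H$ and $f>t$ on $H^{-1}(\partial B_1\cap Z)$. Thus $b_m\geqslant t$. □

*Remark 4.* Under $(\mathrm e_1)$–$(\mathrm e_3)$, the two symmetric methods of [1] therefore give the same levels. In particular, the dual values do not depend on the subspaces $Z$, and the multiplicity results of [1] for repeated values $c_m$ apply equally to repeated values $b_m$.

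## 5. Applications to Boundary Value Problems

Let $\Omega\subset\mathbb R^N$, $N\geqslant3$, be a bounded domain. We give $H_0^1(\Omega)$ the norm $\|u\|=\|\nabla u\|_{L^2}$.

EXAMPLE 1. The variational–hemivariational inequalities of [12] lead to functionals such as

$$f(u)=\tfrac12\big(\|u\|^2-\lambda\|u\|_{L^2}^2\big)+\int_\Omega J(x,u)\,dx+\alpha(u).$$

Here $\alpha$ is convex, proper and lower semicontinuous, and $J$ is measurable in $x$ and locally Lipschitz in $t$, with $J(\cdot,0)\in L^1(\Omega)$ and $|\partial J(x,t)|\leqslant C(1+|t|^{s-1})$ for some $2<s<2^*$. Both $(\mathrm H_f)$ and $(\mathrm W_f)$ hold, the latter with $\varphi=\frac12\|\cdot\|^2$. The results of Section 3 thus apply with no condition on the domain of $\alpha$.

Likewise, Theorem 3 applies to the energy of $-\Delta u=g(x,u)$ in $H^1_0(\Omega)$ when $g\in C(\overline\Omega\times\mathbb R)$ is odd in $t$, subcritical, uniformly $o(|t|)$ at $t=0$, and satisfies the Ambrosetti–Rabinowitz condition.

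We now show that Corollary 2 fails in every dimension $k\geqslant2$. Let $X=V\oplus V^\perp$ be a Hilbert space with $\dim V=k$, and put

$$Q=\overline B_\rho\cap V,\qquad S=V^\perp. \tag{10}$$

We use orthonormal coordinates $u=(y,z,w,v)$. The component in $V$ is $u^-=(y,z)\in\mathbb R^{k-2}\times\mathbb C$, and the component in $V^\perp$ is $u^+=(w,v)$, with $w\in\mathbb C$. Fix a smooth even function $\beta\colon\mathbb R\to[0,\frac12]$, supported in $[-1,1]$, with $\beta(0)>0$. Define

$$\Sigma=\{(y,\ 2+re^{i\theta},\ \beta(r)e^{2i\theta},\ 0)\colon y\in\mathbb R^{k-2},\ r,\theta\in\mathbb R\},\qquad\Lambda=\{y=0,\ (z-2)^2+w=0\}.$$

The closed set $\Sigma$ is a smooth $k$-manifold, the product of $\mathbb R^{k-2}$ and an open Möbius band. It contains $0$, and $\|u^+\|\leqslant\frac12\min\{1,\|u^-\|\}$ on it. It is disjoint from $\Lambda$, because $(z-2)^2+w=(r^2+\beta(r))e^{2i\theta}$ on $\Sigma$.

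LEMMA 3. *Let $\rho>3$. Suppose that $f\leqslant0$ on $\Sigma$ and on $\{\|u^-\|=\rho,\ \|u^+\|\leqslant1\}$, that $f\geqslant0$ on $V^\perp$, and that $\inf_\Lambda f>0$. Then, for the pair* (10), *$a=b=0<c$.*

*Proof.* Since $0\in\Sigma\cap V^\perp$, we have $a=0$. Put $\Theta(u)=(y,(z-2)^2+w)$. For $\gamma\in\Gamma$, the map $\Theta\circ\gamma$ equals $(y,(z-2)^2)$ on $\partial Q$, so its Brouwer degree at $0$ is $2$. Hence $\gamma(Q)$ meets $\Lambda$, and $c\geqslant\inf_\Lambda f>0$.

The set $K=\{u\in\Sigma\colon\|u^-\|\leqslant\rho\}$ is a compact manifold with boundary. Indeed, where $\|u^-\|=\rho$, either $y\neq0$, or $|z|>3$ and $\Sigma$ coincides locally with $V$. The map $\partial K\to\partial Q$, $u\mapsto u^-$, is a diffeomorphism over the nonempty open set $\{|z|>3\}$, so its degree modulo $2$ is $1$.

Suppose $b>0$. Then some $\gamma^*(S)$ misses $f_0$, and $(\gamma^*)^{-1}$ followed by $u\mapsto\rho u^-/\|u^-\|$ is a retraction $\pi\colon f_0\to\partial Q$. The homotopy $\pi(u^-+su^+)$, $0\leqslant s\leqslant1$, joins the preceding map to $\pi|_{\partial K}$. The latter extends over $K$, so its degree modulo $2$ is $0$. This contradiction gives $b=0$. □

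To construct such functionals, take a finite dimensional subspace $E=(E\cap V)\oplus(E\cap V^\perp)$ containing the $(z,w)$-space. The set $\{e\in\Lambda\cap E\colon\|e^+\|\leqslant2\|e^-\|\}$ is compact, since $|z-2|^2\leqslant2|z|$ on it. Choose $\mu_0\in C_c^\infty(E\setminus\Sigma)$ with $\mu_0\geqslant0$, and with $\mu_0(e)\geqslant2\|e\|^2$ on this compact set. Then $\mu(e)=\|e^+\|^2-\|e^-\|^2+\mu_0(e)$ satisfies

$$\mu(e)\leqslant-\tfrac12\|e\|^2\ \text{ on }\Sigma\cap E,\qquad\mu(e)\geqslant\tfrac12\|e\|^2\ \text{ on }(\Lambda\cup V^\perp)\cap E. \tag{11}$$

Write $u=e+u'$, with $e\in E$ and $u'\perp E$. We note that:

- if $u\in\Sigma$, then $e\in\Sigma$ and $u'\in V$;
- if $u\in V^\perp$, then $e,u'\in V^\perp$;
- if $u\in\Lambda$, then $e\in\Lambda$, $\|e\|\geqslant1$ and $u'\in V^\perp$.

EXAMPLE 2. For every $k\geqslant2$, the smooth functional $f(u)=\|u^+\|^2-\|u^-\|^2+\mu_0(e)$ satisfies $(\mathrm W_f)$ and the Palais–Smale condition. By (11) and Lemma 3, it has $a=b=0<c$ for all large $\rho$.

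The same phenomenon occurs for a local problem,

$$(\mathrm P)\qquad-\Delta u+q(x)u+\partial_tJ(x,u)=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega.$$

THEOREM 4. *Let $k\geqslant3$ and $N\geqslant k+1$. Let $\Omega$ be the unit ball of $\mathbb R^N$, and let $V$ be spanned by the first $k$ members of an orthogonal basis of Dirichlet eigenfunctions of $-\Delta$, ordered by eigenvalue. There exist $q\in C^\infty(\overline\Omega)$ and $J\in C^\infty(\overline\Omega\times\mathbb R)$, with $\partial_tJ$ bounded, such that*

$$f(u)=\frac12\int_\Omega\big(|\nabla u|^2+qu^2\big)\,dx+\int_\Omega J(x,u)\,dx$$

*satisfies the Palais–Smale condition on $H_0^1(\Omega)$ and, for the pair* (10) *with any large $\rho$,*

$$\max_{\partial Q}f<a=b=0<c.$$

*Proof.* Write $x=r\theta$ with $\theta\in S^{N-1}$. The eigenspace $E$ of the second eigenvalue $\lambda_2$ consists of the functions $e_\xi(x)=\zeta(r)\,\xi\cdot\theta$, $\xi\in\mathbb R^N$, where $\zeta>0$ on $]0,1[$. We normalize $\zeta$ so that $\|e_\xi\|=|\xi|$, and identify $e_\xi$ with $\xi$. We have $\dim(E\cap V)=k-1\geqslant2$ and $\dim(E\cap V^\perp)=N-k+1\geqslant2$. So the coordinates $z,w$ can be chosen in $E$, and $\mu$ is defined as above.

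We first express $\mu$ as an integral over $\Omega$. Fourier inversion in polar coordinates gives the classical plane wave decomposition

$$\mu_0(\xi)=\int_{S^{N-1}}G(\theta,\xi\cdot\theta)\,d\theta,\qquad G(\theta,s)=(2\pi)^{-N}\operatorname{Re}\int_0^\infty\widehat{\mu_0}(\tau\theta)e^{i\tau s}\tau^{N-1}d\tau.$$

As $\mu_0$ vanishes near $0$, the first identity remains true when we subtract $G(\theta,0)+s\,\partial_sG(\theta,0)$ from $G$. After this change, $G$ is smooth, $G=\partial_sG=0$ at $s=0$, and $\partial_sG$ and $\partial_s^2G$ are bounded.

There is also a symmetric matrix $A$ with

$$|\xi^+|^2-|\xi^-|^2=\int_{S^{N-1}}(A\theta\cdot\theta)(\xi\cdot\theta)^2d\theta.$$

Indeed, the right side defines a linear map from symmetric matrices to quadratic forms. Pairing the image of $A$ with $A$ gives $\int(A\theta\cdot\theta)^2d\theta$, so this map is injective, and hence onto.

Take $\chi\in C_c^\infty(]0,1[)$ with $\int_0^1\chi(r)r^{N-1}dr=1$, and set

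$$I(x,t)=\chi(r)\Big[(A\theta\cdot\theta)\frac{t^2}{\zeta(r)^2}+G\Big(\theta,\frac t{\zeta(r)}\Big)\Big].$$

Then $\int_\Omega I(x,e)\,dx=\mu(e)$ for $e\in E$, and $|\partial_tI(x,t)|\leqslant C|t|$. By the inequalities of Poincaré and Young,

$$\Big|\int_\Omega I(x,e+u')\,dx-\mu(e)\Big|\leqslant\tfrac14\|e\|^2+C_1\|u'\|^2. \tag{12}$$

For $\varepsilon>0$ define

$$f(u)=\tfrac12\big(\|u\|^2-\lambda_2\|u\|_{L^2}^2\big)+\varepsilon\int_\Omega I(x,u)\,dx.$$

It has the required form, with $q=-\lambda_2+2\varepsilon\chi\zeta^{-2}(A\theta\cdot\theta)$ and $J=\varepsilon\chi\,G(\theta,t/\zeta)$.

The first term of $f$ depends only on $u'$. For some $\kappa>0$ it is at most $-2\kappa\|u'\|^2$ when $u'\in V$, and at least $2\kappa\|u'\|^2$ when $u'\in V^\perp$. If $\varepsilon C_1\leqslant\kappa$, then (11) and (12) yield

$$f(u)\leqslant-\tfrac\varepsilon4\|e\|^2-\kappa\|u'\|^2\ \text{ on }\Sigma,\qquad f(u)\geqslant\tfrac\varepsilon4\|e\|^2+\kappa\|u'\|^2\ \text{ on }\Lambda\cup V^\perp.$$

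In particular $\inf_\Lambda f\geqslant\varepsilon/4$.

The same estimate with $G$ omitted shows that, for small $\varepsilon$, the quadratic part of $f$ is negative definite on $V$ and coercive on $V^\perp$. Since $\partial_tJ$ is bounded, $f(u)\to-\infty$ as $\|u^-\|\to\infty$, uniformly for $\|u^+\|\leqslant1$. So for large $\rho$ we have $\max_{\partial Q}f<0$, and Lemma 3 applies.

Finally, $\langle f'(u),u^+-u^-\rangle\geqslant\kappa'\|u\|^2-C\|u\|$ for some $\kappa'>0$, so Palais–Smale sequences are bounded. They have convergent subsequences because $\nabla f$ is a compact perturbation of the identity. □

*Remark 5.* For this problem (P), the dual principle yields the level of the zero solution, while the saddle point theorem yields a solution of positive energy. The hypothesis $a=b$ of [12, Theorem 2] holds and the hypothesis $a=c$ of [11] fails. The extension made in [12] is therefore strict, even for smooth semilinear equations.

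The use of torsion to separate minimax levels has a precedent in an example of Laudenbach (see Wei [16]), where the minimax and maximin defined by integral homology differ for a Morse function on a Euclidean space. We do not know whether a gap with $k=2$ can occur for a scalar problem of the form (P).
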